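# Tight Approximation Bounds for $L_0$-Penalized Classification

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The sparse minimum disagreement hyperplane problem asks for a weighted voting classifier that minimizes the number of errors on $M$ observations plus $C$ times the number of nonzero weights. Goldberg and Eckstein showed that, for constant $C$, it is hard to approximate within $2^{\log^{0.5-\epsilon}M}$. We determine its approximability up to a constant factor, assuming that Clique has no randomized fixed-parameter algorithm. For every constant $C>0$, the best factor attainable in polynomial time is $\Theta(M\log\log M/\log M)$. The upper bound combines a soft margin linear program with boosting. The lower bound holds even for weak learning: when $O(\log M/\log\log M)$ features classify the data perfectly, it is hard to beat random guessing by a fixed amount using $\Omega(M)$ features. We also determine the threshold for penalties that vary with $M$, and for $C=0$.

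## 1 Introduction

Suppose that $M$ observations carry labels $y\in\{-1,1\}^M$, and that the votes of $U$ base classifiers on them form the columns of a matrix $H\in\{-1,0,1\}^{M\times U}$. A weight vector $\lambda\ge0$ classifies observation $i$ by the sign of $H_i\lambda$. To balance accuracy against model size, Goldberg and Eckstein [14] minimize the number of errors plus $C\|\lambda\|_0$. They call this the *sparse minimum disagreement hyperplane* problem (SMDH).

Hardness of the unpenalized problem goes back to Höffgen, Simon and Van Horn [19] and to Arora, Babai, Stern and Sweedyk [4]. Amaldi and Kann [3] give factors of the form $2^{\log^{1-\epsilon}n}$ for it and for related problems on linear systems. Goldberg and Eckstein [14, Theorem 3.8] proved that SMDH with constant $C$ has no $2^{\log^{0.5-\epsilon}M}$-approximation unless $\mathcal{NP}$ has quasi-polynomial algorithms. Their journal version [15] transfers the hardness of the unpenalized problem to a wider range of penalties.

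Much larger factors were recently obtained for coding problems. Song [21], improving a result of OpenAI, proved $\mathcal{NP}$-hardness within $n^{1-\epsilon}$ for the binary nearest codeword problem. Hair and Sahai [17] proved the same for minimum distance over every field, including $\mathbb R$. The nearest codeword algorithms of Berman and Karpinski [7] and of Alon, Panigrahy and Yekhanin [1] achieve $O(n/\log n)$.

Here we go past the factor $M^{1-\epsilon}$ and prove matching upper and lower bounds for SMDH. The threshold comes from the size of the weights. A classifier on $s$ features never needs weights above $s^{s/2}$, so linear programming performs well until $s$ reaches order $\log M/\log\log M$.

For a matching lower bound, we must force weights of size $s^{\Omega(s)}$ *even when a constant fraction of the observations may be misclassified*. The constructions of Håstad [18] and of Alon and Vũ [2] force such weights when no errors are allowed. Diakonikolas and Servedio [9, Proposition 44] force $2^{\Omega(s)}$ at error rate $1/(s+2)$. Our Lemma 4.4 tolerates a constant error rate, and we combine it with a reduction in which the number of observations is only linear in the sparsity ruled out.

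## 2 The sparse minimum disagreement hyperplane problem

### 2.1 Problem formulation

> **Sparse Minimum Disagreement Hyperplane (SMDH)**
>
> **Input:** $H\in\{-1,0,1\}^{M\times U}$, $y\in\{-1,1\}^M$, and a rational $0\le C<M$.
>
> **Problem:** Minimize $\sum_{i=1}^M\mathbf I(y_iH_i\lambda<1)+C\|\lambda\|_0$ over $\lambda\in\mathbb R^U_+$.

Put $B=\operatorname{diag}(y)H$, and call row $i$ an *error* of $\lambda$ if $B_i\lambda\le0$. The sum in the objective is at least the number of errors, with equality after $\lambda$ is scaled up. We therefore count errors throughout.

A matrix or linear form is *ternary* if its coefficients lie in $\{-1,0,1\}$. Logarithms are binary, and
$$\bar M=\frac{M}{\max\{1,C\}},\qquad \varphi(x)=\frac{x\log\log x}{\log x}.$$

### 2.2 Computational complexity

Our lower bounds use the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$.

**Clique Hypothesis.** There is no computable $f$ for which a bounded-error randomized algorithm decides, in time $f(t)n^{O(1)}$, whether an $n$-vertex graph has a $t$-clique.

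**Theorem 2.1.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

*(a) A deterministic polynomial-time algorithm approximates SMDH within $c_2\varphi(\bar M)$ whenever $\bar M\ge16$.*

*(b) Let $C=C(M)$ be computable in time polynomial in $M$, with $0<C(M)\le M^{1-\eta}$ for a fixed $\eta>0$ and all large $M$. Under the Clique Hypothesis, no randomized polynomial-time algorithm approximates SMDH with this penalty within $c_1\varphi(\bar M)$ for all large $M$.*

*In particular, the threshold is $\Theta(M\log\log M/\log M)$ for every constant $C>0$.*

The reduction behind part (b) creates a gap in sparsity and accuracy at once.

**Theorem 2.2.** *For every $\epsilon>0$ there are $c,\delta>0$ such that, under the Clique Hypothesis, no randomized polynomial-time algorithm distinguishes the following cases:*

- *some $\lambda\ge0$ with $\|\lambda\|_0\le c\log M/\log\log M$ makes no errors;*
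- *every $\lambda\in\mathbb R^U$ with $\|\lambda\|_0\le\delta M$ makes at least $(1/2-\epsilon)M$ errors.*

*This holds even if the base classifiers are closed under negation and include the constant classifiers.*

All three parameters are optimal, apart from the values of $c$ and $\delta$. A constant classifier errs on at most half of the observations. Linear programming separates separable data using at most $M$ features. Finally, if $o(\log M/\log\log M)$ features separate the data, then Algorithm 1 below separates them using $O(\sqrt M\log M)$.

Without the penalty, the factor $\log\log M$ disappears.

**Theorem 2.3.** *Let $C=0$. For every fixed $k\ge1$, SMDH can be approximated within $\lceil M/(k\log M)\rceil$ in polynomial time. Under the Clique Hypothesis, it cannot be approximated within $M/(g(M)\log M)$ in randomized polynomial time for any computable, nondecreasing, unbounded $g$.*

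The Clique Hypothesis is not known to follow from the assumption used in [14]. However, the problem in Theorem 2.2 can be solved in quasi-polynomial time by enumerating supports. Under the assumption of [14] it is therefore not $\mathcal{NP}$-hard, even under quasi-polynomial reductions, so a different starting point is needed.

## 3 Approximating the hard problem by relaxation and boosting

Algorithm 1 compares three kinds of candidate. The block enumeration is in the spirit of [1, 7], and the greedy step is boosting [13] with a fixed step size.

> **Algorithm 1**
>
> 1. Record the candidate $\lambda=0$.
> 2. Split the rows into $b=\lceil\log M\rceil$ blocks of size at most $\lceil M/b\rceil$. For each union $P$ of blocks, record a vertex of $\{\lambda\ge0\mid B_i\lambda\ge1,\ i\in P\}$ if this set is nonempty.
> 3. With $K=\lceil\bar M^{1/4}\rceil$, solve
> $$\min\Big\{\sum_i\xi_i\ \Big|\ B\lambda+\xi\ge\mathbf 1,\ \sum_u\lambda_u\le K,\ \lambda,\xi\ge0\Big\}.\tag{1}$$
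> Set $P=\{i\mid\xi_i\le1/2\}$, $\theta=1/(2K)$ and $T=\lceil8K^2\log(2\bar M)\rceil$.
> 4. For $j=1,\dots,T$, choose a column $u_j$ minimizing $\Phi_j=\sum_{i\in P}\prod_{l\le j}(1-\theta B_{iu_l})$. Record the vector that counts how often each column was chosen.
> 5. Return the best candidate, suitably scaled.

*Proof of Theorem 2.1(a).* The running time is polynomial. Let an optimal $\lambda^*$ have $e$ errors and $s$ nonzero weights, so that the optimal value is $z=e+Cs$. By step 1 we may assume $s\ge1$.

Suppose first that $s^{s/2+1}>K$, so that $s=\Omega(\log\bar M/\log\log\bar M)$. If $C\ge1$, the zero vector costs $M\le(\bar M/s)z$. If $C<1$, consider in step 2 the blocks that contain no error of $\lambda^*$. A vertex has at most $M$ nonzero coordinates, so this candidate costs at most
$$e\lceil M/b\rceil+CM\le\max\{\lceil M/b\rceil,\ M/s\}\,z.\tag{2}$$
Both factors are $O(\varphi(\bar M))$.

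Suppose now that $s^{s/2+1}\le K$. Restrict $B$ to the support of $\lambda^*$ and to the rows that $\lambda^*$ classifies correctly. A vertex of the corresponding polyhedron $\{\lambda\ge0\mid B\lambda\ge\mathbf 1\}$ solves a nonsingular ternary $s\times s$ system with a $0/1$ right-hand side. As in [14, Lemma 3.2], Cramer's rule and Hadamard's inequality bound its coordinates by $s^{s/2}$. Hence (1) has value at most $(K+1)e$, and at most $2(K+1)e$ rows lie outside $P$.

If $P\neq\emptyset$, normalizing the solution $\lambda$ of (1) gives a distribution on columns with $\mathbb E_uB_{iu}\ge\theta$ for all $i\in P$. Thus $\Phi_j\le(1-\theta^2)\Phi_{j-1}$. An error in $P$ of the candidate in step 4 contributes at least $(1-\theta^2)^{T/2}$ to $\Phi_T$. The number of such errors is therefore at most
$$M(1-\theta^2)^{T/2}\le\max\{1,C\}/2.$$
Being an integer, it is at most $C$. The candidate costs at most $2(K+1)e+C(T+1)=O(\sqrt{\bar M}\log\bar M)\,z$. □

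## 4 Reducing Clique to a robust system of equations

Fix $\gamma=10^{-5}$. We call a linear form *large* at a point if its absolute value there is at least $1$. All of our lower bounds come from the next theorem.

**Theorem 4.1.** *There are computable functions $m_0(t)$ and $N_t$ with the following property. Given an $n$-vertex graph $G$, $t\ge2$, and $m\ge\max\{n,m_0(t)\}$, one can construct $33m$ ternary linear forms in randomized time $m^{O(1)}$. Their variables include a scalar $a$ and a vector $\mu$ of dimension at most $m^{13}$. With probability at least $0.9$, the following hold.*

*(a) If $G$ has a $t$-clique, the forms have a common zero with $a=2$, $\mu\ge0$, $\|\mu\|_0=N_t$, and $O(\log m/\log\log m)$ nonzero coordinates in all.*

*(b) If $G$ has no $t$-clique, at least $\gamma m$ forms are large at every point where $a\ge2$ and*
$$\mu=\mu'+\mu'',\qquad\|\mu'\|_0\le m/200,\qquad\|\mu''\|_1\le m.$$

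*The implied constants are absolute.*

The proof requires five lemmas.

### 4.1 Testing a sparse vector with linearly many forms

We use Erdős's form of the Littlewood–Offord inequality [11]. If at least $s$ of the reals $w_j$ satisfy $|w_j|\ge\beta>0$, then for independent uniform signs $r_j$ and every real $x$,
$$\Pr\Big[\,\Big|x+\sum_jr_jw_j\Big|<\beta\Big]\le s^{-1/2}.\tag{3}$$
Also, flipping the sign of a largest term shows that
$$\Pr\Big[\,\Big|\sum_jr_jw_j\Big|\ge\|w\|_\infty\Big]\ge1/2.\tag{4}$$

The first lemma is a quantitative, error-tolerant analogue of the matrices of Bshouty and Mazzawi [8]. Its division into two types of vector is standard in random matrix theory [20].

**Lemma 4.2.** *Let $R$ be uniform in $\{-1,1\}^{m\times N}$, where $N\le m^{11}$. With probability $1-o(1)$ as $m\to\infty$, every $v$ with $\|v\|_0\le m/200$ satisfies $|R_iv|\ge m^{-3}\|v\|_\infty$ for at least $m/4$ indices $i$.*

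*Proof.* Consider vectors $w$ with $\|w\|_\infty=1$ whose entries are multiples of $m^{-4}$. At most $(3m^{15})^s$ of them have $\|w\|_0\le s$.

Say that $w$ has type I if $\|w\|_0\le\sqrt m$. By (4) and Hoeffding's inequality, $|R_iw|\ge1$ for at least $m/4$ indices, except with probability $e^{-m/8}$.

Say that $w$ has type II if $\|w\|_0\le m/200$ and more than $\sqrt m$ entries have magnitude at least $m^{-2}$. By (3), $|R_iw|\ge m^{-2}$ for at least $m/2$ indices, except with probability $2^mm^{-m/8}$.

These conclusions hold for all vectors of both types, except with probability
$$(3m^{15})^{\sqrt m}e^{-m/8}+(3m^{15})^{m/200}\,2^mm^{-m/8}=o(1).$$

Now scale a nonzero $v$ so that $\|v\|_\infty=1$, and round its entries toward zero to multiples of $m^{-4}$. If the result has type II, it is within $m^{-3}$ of $v$ in the $L_1$ norm, and the claim follows. Otherwise, deleting its entries of magnitude below $m^{-2}$ leaves a type I vector within $1/m$ of $v$, and the claim follows again. □

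### 4.2 Forcing large weights in the presence of errors

Let $p$ be an odd prime and $\chi$ the quadratic character of $\mathbb F_p$. The Jacobsthal matrix $S=(\chi(x-x'))_{x,x'\in\mathbb F_p}$ is ternary. It satisfies $S^\top=\pm S$ and $S^\top S=pI-J$, where $J$ is the all-ones matrix. Two ternary linear maps can thus multiply many numbers by $p$ at once. The next lemma lets us detect errors made between the two maps.

**Lemma 4.3.** *Let $E\subseteq\mathbb F_p$ with $|E|\le p/4$, and let $d\in\mathbb R^{\mathbb F_p}$. If $|d_x|\le1$ and $|(S^\top d)_x|\le1$ for all $x\notin E$, then $\|d\|_\infty\le p!$.*

*Proof.* Tao's uncertainty principle [22] states that $|\operatorname{supp}f|+|\operatorname{supp}\hat f|\ge p+1$ for every nonzero $f:\mathbb F_p\to\mathbb C$.

Suppose that $v$ and $Sv$ vanish outside $E$. The matrix $S$ acts by convolution with $\chi$, and $\hat\chi=g\chi$ for a Gauss sum $g\ne0$. The vectors $Sv\pm gv$ are supported in $E$, and their transforms $g(\chi\pm1)\hat v$ each vanish at $(p-1)/2$ points. Both vectors must be zero, so $v=0$.

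The rows of $I$ and $S^\top$ indexed outside $E$ therefore have rank $p$. Choose $p$ independent ones and apply Cramer's rule. The determinant is a nonzero integer, and each numerator has magnitude at most $p!$. □

**Lemma 4.4.** *For a large prime $p$, one can construct four families of ternary forms in randomized time $2^{O(p^2)}$. Each has at most $2^{p^2}$ members, and together they use at most $3p^2$ variables, including $a$ and $\omega$. With probability $1-o(1)$ as $p\to\infty$:*

*(a) the forms have a common zero with $a=2$ and $\omega>0$;*

*(b) at any point where $a\ge2$ and less than a $\gamma$ fraction of each family is large, $\omega\ge p^{p^2/20}$.*

*Proof.* Take variables $a=a_1,a_2,\dots,a_{p^2}$, and put $a_0=0$. For each residue $\rho$ modulo $3$, one family consists of the forms
$$\sum_{2\le j\le p^2,\ j\equiv\rho}r_j\,(a_j-a_{j-1}-a_{j-2})$$
for all choices of signs $r_j$.

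For the fourth family, let $L=2\lfloor p/16\rfloor$ and $\nu=pL$, so that $p^2/9\le\nu\le p^2/8$. Choose a random sign matrix $\Gamma$ of size $(\nu/2)\times\nu$, and assume that it satisfies Lemma 4.2. Its kernel has dimension at least $\nu/2$. Gaussian elimination therefore finds coordinates $i_1,\dots,i_{\nu/2}$ on which kernel vectors take arbitrary values.

Introduce vectors of variables $u,w\in\mathbb R^\nu$ and $z_1,\dots,z_p\in\mathbb R^{\mathbb F_p}$, with the identifications
$$u_{i_1}=a_{p^2},\qquad u_{i_{l+1}}=w_{i_l}\quad(l<\nu/2),\qquad\omega=w_{i_{\nu/2}}.$$
Split $u$ and $w$ into $p$ blocks $u^b,w^b$ of length $L$. Regard each block as a vector on $\mathbb F_p$ that vanishes outside $\{1,\dots,L\}$. The fourth family consists of the coordinates of
$$d^b=z_b-Su^b,\qquad\tilde d^{\,b}=S^\top z_b+Ju^b-w^b\quad(1\le b\le p),\qquad\Gamma u,\qquad\Gamma w.$$
There are at most $3p^2$ of these forms. They are ternary, since a variable occurring in both $Ju^b$ and $w^b$ in the same coordinate cancels.

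For (a), set $a_1=2$ and $a_j=a_{j-1}+a_{j-2}$. Choose $u\in\ker\Gamma$ with $u_{i_l}=p^{l-1}a_{p^2}$, and put $w=pu$ and $z_b=Su^b$.

For (b), inequality (4) applied to the first three families gives $|a_j-a_{j-1}-a_{j-2}|<1$ for all $j\geq 2$. The numbers $a_j-1$ begin with $a_1-1\ge1$ and $a_2-1>0$, and each later one exceeds the sum of the preceding two. Hence $u_{i_1}=a_{p^2}\ge2^{p^2/2}$ for large $p$.

We next bound $\Delta=w-pu$, whose blocks satisfy $\Delta^b=S^\top d^b-\tilde d^{\,b}$. Call $b$ *good* if at most $p/8$ of the $2p$ forms in $d^b,\tilde d^{\,b}$ are large. At most $24\gamma p$ blocks are not good.

For a good block, let $E$ consist of $\{1,\dots,L\}$ and the positions of its large forms, so that $|E|\le p/4$. Outside $E$ we have $S^\top d^b=\tilde d^{\,b}$, and Lemma 4.3 gives $\|d^b\|_\infty\le p!$. Thus $|\Delta^b_x|\le p\cdot p!+1\le p^{p+1}$ unless $\tilde d^{\,b}_x$ is large.

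It follows that at most $24\gamma pL+3\gamma p^2\le6\gamma p^2\le\nu/400$ entries of $\Delta$ exceed $p^{p+1}$ in magnitude. Let $\Delta'$ retain just these entries. By Lemma 4.2, at least $\nu/8>3\gamma p^2$ indices $i$ satisfy $|\Gamma_i\Delta'|\ge p^{-6}\|\Delta'\|_\infty$. For one of them, neither $\Gamma_iu$ nor $\Gamma_iw$ is large, and so
$$|\Gamma_i\Delta'|\le|\Gamma_i\Delta|+\nu p^{p+1}\le p+1+\nu p^{p+1}\le p^{p+3}.$$
Consequently $\|\Delta\|_\infty\le p^{p+9}\le2^{p^2/2}\le u_{i_1}$ for large $p$. Induction on $l$ now gives
$$w_{i_l}\ge pu_{i_l}-u_{i_1}\ge(p-1)u_{i_l}.$$
Therefore $\omega\ge(p-1)^{\nu/2}\ge p^{p^2/20}$. □

### 4.3 Recovering a clique from sparse tables

We encode a clique by signed tables with consistent marginals, as in Dinur, Kindler, Raz and Safra [10]. Hair and Sahai [17] decode such tables by following nearly injective projections, and our argument shares that principle. We need in addition that the number of tables depend only on $t$, and that decoding tolerate numerical error. For this purpose we use random hash functions and the potential
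$$F(v)=\sum_x|v_x|^{1/2}.$$
This function is subadditive, does not increase when entries are merged by summation, and satisfies
$$\|v\|_1\le F(v)^2\le\|v\|_0\|v\|_1.\tag{5}$$

Let $D=10^6t^3$ and $m\ge D^2$. Let $\Sigma$ be a set of size $m^2$ that contains the vertices of $G$. For a map $h$, let $hv$ denote the vector with entries $(hv)_c=\sum_{h(x)=c}v_x$. The next lemma is the analogue for $F$ of the $L_1$ isometry property of expanders [6].

**Lemma 4.5.** *For independent uniform maps $h_1,\dots,h_D:\Sigma^2\to\Sigma$, with probability at least $1-2/m$, every $v\in\mathbb R^{\Sigma^2}$ with $\|v\|_0\le m$ satisfies*
$$\frac1D\sum_jF(h_jv)\ge(1-20/D)F(v).$$

*Proof.* Fix $Y\subseteq\Sigma^2$ of size $s\le m$, and expose the $Ds$ values $h_j(x)$, $x\in Y$, in turn. Each repeats an earlier value of the same map with conditional probability at most $1/m$. The probability of at least $10s$ repeats is at most $\binom{Ds}{10s}m^{-10s}\le m^{-5s}$. There are at most $m^{4s}$ sets of size $s$. So, with the stated probability, $\sum_j|h_j(Y)|\ge(D-10)|Y|$ whenever $|Y|\le m$.

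Let $Y_\theta=\{x\mid|v_x|^{1/2}>\theta\}$. Subadditivity of the square root gives
$$F(h_jv)\ge2\sum_c\max_{h_j(x)=c}|v_x|^{1/2}-F(v)=2\int_0^\infty|h_j(Y_\theta)|\,d\theta-F(v).$$
Average over $j$ and use $\int_0^\infty|Y_\theta|\,d\theta=F(v)$. □

Fix such maps. Introduce $\Sigma$-valued *registers* $X_1,\dots,X_t$, together with registers $P_\sigma,Q_\sigma$ for each word $\sigma$ over $\{1,\dots,D\}$ of length at most $t$. The constraints are that $X_\alpha,X_\beta$ be adjacent vertices of $G$ for $\alpha<\beta$, and that
$$P_{\sigma j}=h_j(P_\sigma,X_{|\sigma|+1}),\qquad Q_{\sigma j}=h_j(Q_\sigma,X_{t-|\sigma|})\qquad(|\sigma|<t).$$
Any $t$-clique extends to an assignment satisfying all of them.

For each set $T$ of six registers, a *table* is a vector $\mu_T\in\mathbb R^{\Sigma^T}$ supported on the assignments that satisfy every constraint contained in $T$. Let $N_t$ be the number of tables. Marginals are formed by summing out registers.

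**Lemma 4.6.** *Suppose that every table has at most $m$ nonzero entries and has sum at least $1$. Suppose also that, for all $T,T'$, the marginals of $\mu_T$ and $\mu_{T'}$ on $T\cap T'$ are within $m^{-4}$ in the $L_1$ norm. Then $G$ has a $t$-clique.*

*Proof.* For each set $Y$ of at most five registers, let $\mu_Y$ be the marginal of some fixed table containing $Y$. Then $F(\mu_Y)\ge1$. By (5),
$$\|v\|_0\le2m\ \text{ and }\ \|v\|_1\le2m^{-4}\quad\Longrightarrow\quad F(v)\le1/m.\tag{6}$$

Choose independent uniform words $\sigma,\sigma'$ of length $t$. Write $P^i=P_{\sigma_1\dots\sigma_i}$ and $Q^i=Q_{\sigma'_1\dots\sigma'_{t-i}}$, and put
$$V_i=\{P^i,Q^i\},\qquad W_i=\{P^{i-1},X_i,Q^i\}.$$
For a random set $Y$ of registers, let $f(Y)=\mathbb E\,F(\mu_Y)$. Fix a set $Z$ of at most two of the $X_\alpha$. We claim that consecutive terms of
$$f(V_0\cup Z),\ f(W_1\cup Z),\ f(V_1\cup Z),\ \dots,\ f(W_t\cup Z),\ f(V_t\cup Z)\tag{7}$$
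are within a factor $\kappa=1+50/D$ of each other.

To compare $W_i$ with $V_i$, condition on the letters that determine $W_i$. The letter $j=\sigma_i$ remains uniform. Let $v=\mu_{W_i\cup Z}$. Let $v_j$ be its image under the map that retains the registers $\{Q^i\}\cup Z$ and appends $h_j(P^{i-1},X_i)$. Applying Lemma 4.5 separately for each value of the retained registers gives
$$(1-20/D)F(v)\le\mathbb E_jF(v_j)\le F(v).$$
Some table contains $W_i\cup Z\cup\{P^i\}$, and its support obeys the constraint defining $P^i$. Comparing both $v$ and $\mu_{V_i\cup Z}$ with that table gives $\|v_j-\mu_{V_i\cup Z}\|_1\le2m^{-4}$. By (6), their potentials differ by at most $1/m\le F(v)/D$, which proves the claim for this pair. The comparison of $W_i$ with $V_{i-1}$ is symmetric, using the letter $\sigma'_{t-i+1}$.

Since $X_\alpha\in W_\alpha$, three uses of (7) give
$$f(V_t\cup\{X_\alpha,X_\beta\})\le\kappa^{2t}f(W_\alpha\cup\{X_\beta\})\le\kappa^{4t}f(W_\beta)\le\kappa^{6t}f(V_t).$$
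We have $\kappa^{6t}\le1+10^{-3}t^{-2}$. Hence some outcome $V$ of $V_t$ satisfies
$$\sum_{\alpha<\beta}\big(F(\mu_{V\cup\{X_\alpha,X_\beta\}})-F(\mu_V)\big)\le10^{-3}F(\mu_V).\tag{8}$$

For $c\in\Sigma^V$, let $s_c=\mu_V(c)$. Let $v_c^\alpha$ and $v_c^{\alpha\beta}$ be the slices at $c$ of $\mu_{V\cup\{X_\alpha\}}$ and $\mu_{V\cup\{X_\alpha,X_\beta\}}$. Writing $\pi_\alpha$ for the marginal on $X_\alpha$, define
$$\eta_c^{\alpha\beta}=|\mathbf 1^\top v_c^{\alpha\beta}-s_c|^{1/2}+F(\pi_\alpha v_c^{\alpha\beta}-v_c^\alpha)+F(\pi_\beta v_c^{\alpha\beta}-v_c^\beta),$$
$$g_c^{\alpha\beta}=F(v_c^{\alpha\beta})-|s_c|^{1/2}+2\eta_c^{\alpha\beta}.$$
Subadditivity gives $g_c^{\alpha\beta}\ge\eta_c^{\alpha\beta}\ge0$, and (6) gives $\sum_c\eta_c^{\alpha\beta}\le3/m$. By (8),
$$\sum_c\sum_{\alpha<\beta}g_c^{\alpha\beta}\le10^{-3}F(\mu_V)+3t^2/m\le0.01\sum_c|s_c|^{1/2}.$$
So there is a single $c$ with $s_c\ne0$ and $g_c^{\alpha\beta}\le0.01|s_c|^{1/2}$ for all $\alpha<\beta$.

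Divide the slices at this $c$ by $s_c$, and drop the subscript. Then $F(v^{\alpha\beta})\le1.01$ and $\|v^{\alpha\beta}\|_1\ge0.9999$. Moreover, the two marginals of $v^{\alpha\beta}$ are within $10^{-4}$ of $v^\alpha$ and $v^\beta$ in the $L_1$ norm.

Since $\|v\|_1\le\|v\|_\infty^{1/2}F(v)$, some entry of $v^{\alpha\beta}$ has magnitude at least $0.9801$. By (5), the other entries have total magnitude at most $0.04$. The dominant entry is nonzero, so it is indexed by an edge $(x,x')$ of $G$. Also, $|v^\alpha(x)|>0.9$, and every other entry of $v^\alpha$ has magnitude below $0.1$. Thus $x$ is determined by $\alpha$ alone, and likewise $x'$ by $\beta$. These $t$ vertices form a clique. □

### 4.4 Assembling the system

*Proof of Theorem 4.1.* Let $p$ be the least prime with $p^{p^2/20}\ge m^{11}$. Bertrand's postulate gives $p^2=O(\log m/\log\log m)$. Choose $m_0(t)$ so that $m\ge m_0(t)$ implies $m\ge D^2$, $N_t\le\log m/\log\log m$ and $2^{p^2}\le m$, and so that the random choices in Lemmas 4.2, 4.4 and 4.5 all succeed with probability at least $0.9$. The vector $\mu$ lists the permitted entries of all tables, of which there are at most $N_tm^{12}\le m^{13}$.

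For every set of five registers, join the tables containing it in a path. The union of these paths has maximum degree at most $12$, so its edges split greedily into $23$ matchings. The tables containing any given set of registers induce a connected subgraph, since one can pass between them by exchanging one register at a time.

For the $k$th matching, let $A_k\mu$ list, edge by edge, the difference between the marginals of the two endpoints on their five common registers. The matrix $A_k$ has at most $m^{11}$ rows, and we pad it to that number with zero rows. Each column has at most one nonzero entry, equal to $\pm1$. Hence $RA_k$ is ternary, where $R$ is the $m\times m^{11}$ matrix of Lemma 4.2.

The system contains the $23m$ forms $R_iA_k\mu$. It also contains the four families of Lemma 4.4, and a fifth consisting of the single form $\mathbf 1^\top\mu_{T_0}-\omega$ for a fixed table $T_0$. Repeat each of these five families in full until it has between $m$ and $2m$ members. Pad with zero forms to a total of $33m$.

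For (a), take the zero from Lemma 4.4(a). Extend a clique to all registers, and let each table have the single nonzero entry $\omega$ at the resulting assignment. At most $3p^2+N_t$ coordinates are nonzero.

For (b), suppose that fewer than $\gamma m$ forms are large at such a point. Lemma 4.4(b) gives $\omega\ge m^{11}$, and the fifth family then gives $\mathbf 1^\top\mu'_{T_0}\ge m^{11}-1-m$.

Each $v=A_k\mu'$ has at most $m/200$ nonzero entries. By Lemma 4.2, there is an $i$ for which $R_iA_k\mu$ is not large and
$$m^{-3}\|v\|_\infty\le|R_iv|\le1+\|\mu''\|_1\le1+m.$$
Hence $\|v\|_1\le m^5$. Two tables $T,T'$ are joined by a path of at most $m$ edges through tables containing $T\cap T'$. The marginals of $\mu'_T$ and $\mu'_{T'}$ on $T\cap T'$, and also their sums, are therefore within $m^6$.

Thus $m^{-10}\mu'$ satisfies the hypotheses of Lemma 4.6. It follows that $G$ has a $t$-clique, a contradiction. □

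## 5 Application to weighted voting classifiers

Arora *et al.* [4] replace an equation by two inequalities with a small tolerance. To reach error rate $1/2-\epsilon$, we combine many equations in each observation, following Guruswami and Raghavendra [16] and Feldman *et al.* [12]. Disjoint copies of the variables keep the coefficients ternary, and expander walks keep the number of observations linear in $m$.

*Proof of Theorem 2.2.* Let $\ell_1,\dots,\ell_{33m}$ be the forms of Theorem 4.1, and put $\gamma'=\gamma/33$. Choose a constant $k$ such that
$$\frac1k+\frac8{\gamma'^2k}+3\Big(\frac{2}{\gamma'k}\Big)^{1/2}\le\epsilon.\tag{9}$$
Take $k^2$ disjoint copies $x^1,\dots,x^{k^2}$ of the variables, and let $a^j$ be the copy of $a$ in $x^j$. Take a regular graph on $\{1,\dots,33m\}$ whose nontrivial normalized eigenvalues have magnitude at most $k^{-2}$. Such graphs can be built in polynomial time with degree depending only on $k$ [5, Chapter 21].

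Create one observation for every walk $(i_1,\dots,i_{k^2})$, index $j_0\le k^2$, sign vector $r\in\{-1,1\}^{k^2}$ and label $y\in\{-1,1\}$. Its row of $B$ is the ternary form
$$a^{j_0}+\Xi,\qquad\Xi=y\theta+\sum_{j\ne j_0}r_j\ell_{i_j}(x^j).$$
Here $\theta$ is one further variable, whose column in $H$ is the constant classifier. Append the negation of every column. Real values of the variables are then represented by nonnegative weights of the same sparsity, and any $\lambda\in\mathbb R^U$ gives at most $\|\lambda\|_0$ nonzero variables. The number of observations is $M=Am$, where $A$ depends only on $\epsilon$.

If $G$ has a $t$-clique, use the zero from Theorem 4.1(a) in every copy, and set $\theta=0$. Every row evaluates to $2$, and $O(k^2\log m/\log\log m)$ weights are nonzero.

Suppose that $G$ has no $t$-clique and that $\|\lambda\|_0\le m/200$. Pair the observations by $(r,y)\mapsto(-r,-y)$, which negates $\Xi$. Both members of a pair are correct only if $|\Xi|<a^{j_0}$. It suffices to show that this event has probability at most $\epsilon$ for a uniform observation.

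Let $\mathcal T$ index the $k$ largest of the numbers $|a^j|$. We have $j_0\in\mathcal T$ with probability $1/k$, and the event is impossible if $a^{j_0}\le0$. So fix $j_0\notin\mathcal T$ with $a^{j_0}>0$. For $j\in\mathcal T$, apply Theorem 4.1(b) to $2x^j/a^j$, with $\mu''=0$. It shows that $|\ell_i(x^j)|\ge a^{j_0}/2$ for at least a $\gamma'$ fraction of the indices $i$.

Let $Y$ count the $j\in\mathcal T$ for which $i_j$ is such an index. Then $\mathbb EY\ge\gamma'k$. The eigenvalue bound makes each pairwise covariance at most $k^{-2}$, so $\operatorname{Var}Y\le2k$. By Chebyshev's inequality, $Y<\gamma'k/2$ with probability at most $8/(\gamma'^2k)$.

For any other walk, cover $(-a^{j_0},a^{j_0})$ by three open intervals of length $a^{j_0}$ and apply (3) to each. By (9), the total probability is at most $\epsilon$. This gives the second case of the theorem with $\delta=1/(200A)$.

With $m=\max\{n,m_0(t)\}$, a polynomial-time distinguisher would decide Clique in randomized time $f(t)n^{O(1)}$. □

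*Proof of Theorem 2.1(b).* Use the preceding construction with $\epsilon=1/4$, so that $A\ge4$ is an absolute constant. Given $G$ and $t$, put
$$M=\big(4A\max\{n,m_0(t)\}\big)^{\lceil1/\eta\rceil},\qquad r=\lceil C(M)\rceil,\qquad m=\lfloor M/(Ar)\rfloor,$$
enlarging $m_0$ if necessary so that $M$ is large. Then $\bar M\ge m\ge\bar M/(4A)\ge\max\{n,m_0(t)\}$. Repeat each of the $Am$ observations $r$ times, and add further copies to reach exactly $M$.

If $G$ has a $t$-clique, the optimal value is $O(C\log m/\log\log m)$. Otherwise, every $\lambda$ has more than $m/200$ nonzero weights or at least $rAm/4\ge Cm$ errors, and so costs at least $Cm/200$. The ratio of these bounds is $\Omega(\varphi(\bar M))$, with an absolute constant. For small enough $c_1$, a $c_1\varphi(\bar M)$-approximation would therefore contradict the Clique Hypothesis. □

*Proof of Theorem 2.3.* For the upper bound, run step 2 of Algorithm 1 with $b=\lceil k\log M\rceil$. As in (2), some candidate has at most $e\lceil M/b\rceil$ errors.

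For the lower bound, take the forms $\ell_i$ of Theorem 4.1 and two new variables $\tau,\tau'$. Give each coordinate of $\mu$ one column, so that $\mu\ge0$, and give each other variable two opposite columns. Let each coordinate of $\mu$ choose $\lceil\log m\rceil$ of $m$ buckets, independently and uniformly. The $M=70m$ rows of $B$ are:

- the $66m$ forms $\tau\pm\ell_i$;
- $m$ copies of each of $\tau$, $\ \tau'-\tau$ and $a-\tau-\tau'$;
- for each bucket, $\tau$ minus the sum of the coordinates of $\mu$ that chose it.

A coordinate makes all its choices inside a given set of at most $\gamma m$ buckets with probability at most $\gamma^{\log m}\le m^{-16}$. Except with probability $2^m(m^{13}m^{-16})^{m/200}=o(1)$, no such set contains all the choices of more than $m/200$ coordinates. Assume this holds.

If $G$ has a $t$-clique, take the zero from Theorem 4.1(a), with $\tau=1/2$ and $\tau'=1$. Only bucket rows can be errors, and at most $N_t\lceil\log m\rceil$ of them are.

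Conversely, suppose that some $\lambda\ge0$ has fewer than $\gamma m$ errors. The repeated rows let us scale to $\tau=1$, and they give $a>2$. Fewer than $\gamma m$ of the $\ell_i$ are then large. Let $\mu'$ retain the coordinates all of whose buckets are errors, so that $\|\mu'\|_0\le m/200$. Every other coordinate lies in a bucket of total weight below $1$, so $\|\mu-\mu'\|_1\le m$. By Theorem 4.1(b), $G$ has a $t$-clique.

Finally, choose the least $m\ge\max\{n,m_0(t)\}$ with $g(70m)>70N_t/\gamma$. An $M/(g(M)\log M)$-approximation separates the two cases, contradicting the Clique Hypothesis. □

## 6 Discussion

Under the Clique Hypothesis, no polynomial-time rounding of any relaxation of SMDH, including the tightened relaxations of [14, 15], improves on the worst-case factor of Algorithm 1 by more than a constant for the penalties in Theorem 2.1(b).

Three questions remain open. Our reductions are randomized, and we do not know whether $\mathrm{FPT}\ne\mathrm W[1]$ suffices. The constants $c_1$ and $c_2$ are far apart. Finally, Theorems 2.1 and 2.2 also cover weights of arbitrary sign, but our proof of the lower bound for $C=0$ uses the constraint $\lambda\ge0$ in the definition of SMDH.
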